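# Differentially Private Estimation of Hawkes Processes without a Trusted Curator

Claude

*Autonomous unpublished manuscript*

## Abstract

Hawkes processes describe how the events of some users trigger the events of others. Existing differentially private estimators for these models assume that a trusted curator first collects every event stream. We determine what can be learned when users keep their streams and publish only private messages. Suppose that two or more communities are observed for time $T$, each user has about $n$ events, and the excitation functions have smoothness $\beta$. When single events are protected at level $n^{-\beta/(4\beta+2)}\le\epsilon\le1$, the minimax squared error is, up to constants,
$$T^{-2\beta/(2\beta+1)}+(\epsilon^2n)^{-\beta/(\beta+1)}.$$
A one-round protocol attains this rate with pure privacy. The lower bound allows unlimited interaction and approximate privacy. We also show that consistent estimation is impossible when $n$ stays bounded, however long the record is. When whole streams are protected with pure privacy, it is impossible even as $n$ and the number of users grow.

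## 1 Introduction

Posts on a social platform, financial trades and hospital admissions all produce streams of events in which one event can provoke another. The Hawkes process (Hawkes, 1971) is the standard model for such data. Its excitation function records who triggers whom, how strongly, and after what delay. Estimating this function requires comparing the time stamps of different people, and those time stamps are sensitive.

Zuo et al. (2022) introduced differentially private estimation for this model. They protect the presence of a single event and fit bin counts by noisy gradient methods. Their motivating examples include variates that are separate social networks, and users who form communities. In both examples the data have many owners. Their algorithms, however, need one party who sees all the streams.

We ask how much can be learned without that party. The main difficulty is that the signal lies in the dependence between users. Standard lower bounds for interactive local privacy use the fact that independent inputs stay independent given the transcript. Hawkes streams are not independent. Moreover, a user can correlate their own stream with everything posted so far, and can do so over many rounds.

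We show that the cost of privacy is governed by the number of events *per user*. Our protocol has each user post noisy bin counts in which every event is counted with a phase. This lets a wide bin carry information about short delays. Our lower bound shows that no amount of interaction improves the resulting rate. Its proof expresses the score of the transcript through the events that have neither parent nor child, which are independent across users.

To our knowledge, these are the first minimax rates for Hawkes processes without a trusted curator. Our contributions are: (1) a one-round private protocol with a risk bound for general subcritical multivariate Hawkes processes; (2) a matching lower bound for fully interactive protocols, with no logarithmic gap and uniform in the number of users; (3) a proof that under user-level privacy no protocol estimates the excitation function consistently.

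Section 2 gives background and Section 3 defines the privacy model. Section 4 contains the protocol and the theorems. Section 5 works out examples, and Section 6 concludes.

**Notations:** We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a function or a random variable. The Fourier transform is $\hat f(\omega)=\int e^{-\mathrm i\omega u}f(u)\,du$, and $\|f\|_{(\beta)}^2=\int(1+\omega^2)^\beta|\hat f(\omega)|^2d\omega$. For a point configuration $Y$, we write $Y+y$ and $Y-y$ for adding and removing a point. Constants $c,C>0$ depend only on $d,\beta,B,\rho_0$ below.

## 2 Background

⋄ **Hawkes process.** A $d$-variate Hawkes process $N=(N^{(1)},\dots,N^{(d)})$ has intensity
$$\lambda(t)=\mu\eta+\int_{-\infty}^{t-}H(t-s)\,N(ds). \tag{1}$$
Here $H=(h_{ij})$ is the excitation function, and the known scalar $\mu\ge1$ sets the level of activity. In the cluster representation (Hawkes and Oakes, 1974), immigrants of type $i$ arrive at rate $\mu\eta_i$. Each event of type $j$ at time $s$ has children of type $i$ according to a Poisson process with intensity $h_{ij}(\cdot-s)$. Non-private nonparametric estimation was studied by Reynaud-Bouret and Schbath (2010), Bacry and Muzy (2016) and Kirchner (2017).

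⋄ **Differential privacy** (Dwork et al., 2006) was applied to Hawkes processes by Zuo et al. (2022), who bound an excess empirical loss. Ghassemi et al. (2022) estimate two parameters of an exponential model while hiding a cluster. Both works use a curator.

Without a curator, Duchi et al. (2018) obtain the rate $(\epsilon^2n)^{-\beta/(\beta+1)}$ for density estimation. In their result $n$ counts independent *users*. Full interaction among independent users is treated by Duchi and Rogers (2019) and Joseph et al. (2019).

Two lines of work concern dependence between parties and are closest to ours. McGregor et al. (2010), Chakraborty et al. (2025) and Auddy et al. (2026) study inner products, correlation and linear regression for records split between two servers. Issartel and Roueff (2026) and Issartel et al. (2026) find minimax rates for the spectral density of a Gaussian time series. There each observation has a public time index and is privatized once, non-interactively or sequentially. In our problem the times themselves are secret, the number of parties is arbitrary, and each party may speak any number of times.

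## 3 Differential Privacy for Distributed Event Streams

Each variate is a community of $M\ge1$ users, and each user of community $i$ has intensity $\lambda_i(t)/M$. Equivalently, every event of $N^{(i)}$ belongs to an independent uniformly chosen member of community $i$. For $M=1$, each variate of a general Hawkes process has its own owner. For large $M$, this is a $dM$-variate Hawkes process whose excitation matrix has rank at most $d$.

The process is stationary and is observed on $[0,T]$, where $T\ge1$. We put
$$n=\mu T/M .$$
Under the following assumption, the expected number of events of each user is of order $n$.

**Assumption 1.** Fix $\beta,B>0$ and $\rho_0\in(0,1)$. The unknown $\eta$ lies in $[1/2,2]^d$. The unknown $H$ lies in the class $\mathcal H$ of nonnegative matrix functions that vanish outside $[0,1]$ and satisfy $\|h_{ij}\|_{(\beta)}\le B$ and $\sum_j\int h_{ij}\le\rho_0$.

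A dataset $x=(x_a)$ lists a finite configuration of event times for each user $a$.

**Definition 1 (Neighboring Datasets).** Two datasets are *event-level neighbors* if one is obtained from the other by adding one event. They are *user-level neighbors* if they differ only in the stream of one user.

The first relation is the continuous-time form of the one in Zuo et al. (2022).

**Definition 2 (Private Protocol).** A protocol has an arbitrary finite number of rounds and may use public coins. In each round, a user selected by the transcript so far posts a message from a countable alphabet. The message may depend on that transcript, the user's own stream and the user's private coins. The protocol is $(\epsilon,\delta)$-private if the final transcript $Z$ satisfies
$$\mathbb P(Z\in E\mid x)\le e^\epsilon\,\mathbb P(Z\in E\mid x')+\delta$$
for all sets $E$, all neighbors $x,x'$ and all values of the public coins.

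An estimator is a function of $Z$ and the public coins. All communication is public. With the public coins fixed, grouping the messages by speaker gives
$$\mathbb P(Z=z\mid x)=\prod_a q_a(z\mid x_a). \tag{2}$$
Our lower bounds use only (2) and privacy. Both properties survive when part of the data is held fixed.

## 4 Differentially Private Estimation without a Curator

We first reduce the problem to estimating a covariance. We then give the protocol and the lower bounds. The proofs are in the appendix.

### 4.1 A Least Squares Procedure

Write the mean intensity as $\mu\Lambda$, where $\Lambda=(I-\int H)^{-1}\eta$. The covariance measure of $N$, divided by $\mu$, has an atom $\operatorname{diag}\Lambda$ at lag $0$ and a density $\Gamma$. They satisfy (Hawkes, 1971; Bacry and Muzy, 2016)
$$\operatorname{diag}\Lambda+\hat\Gamma=(I-\hat H)^{-1}\operatorname{diag}\Lambda\,(I-\hat H^*)^{-1},\qquad \Gamma=H\operatorname{diag}\Lambda+H*\Gamma\ \text{ on }(0,\infty). \tag{3}$$
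Given an estimate $\tilde\Lambda$, and an estimate $\tilde\Gamma$ on $[-1,1]$, we solve the convex problem
$$H^{\rm priv}\in\arg\min_{U\in\mathcal H}\big\|U\operatorname{diag}\tilde\Lambda+U*\tilde\Gamma-\tilde\Gamma\big\|_{L^2[0,1]}. \tag{4}$$
This is a continuous-time counterpart of the objective of Zuo et al. (2022). A minimizer exists because $\mathcal H$ is compact in $L^2$.

### 4.2 A One-Round Protocol

If $\epsilon^2n<1$ or $T<2$, nothing is posted and $H^{\rm priv}=0$. Otherwise let $m=\epsilon^2n$ and
$$\Omega=\min\{m^{\frac1{2\beta+2}},T^{\frac1{2\beta+1}}\},\quad J=\lfloor\min\{m,T/2\}\rfloor,\quad \ell=\frac TJ,\quad K=\lceil\min\{m/T,\Omega\}\rceil,\quad P=\Big\lceil\frac{\Omega\ell}K\Big\rceil .$$
Time is cut into $J$ bins of width $\ell$. We use the frequencies $\omega_k=\pi k/\ell$ for $k\in\mathcal K=\{-PK,\dots,PK-1\}$, and cut $\mathcal K$ into $2P$ bands of $K$ consecutive integers.

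Fix a smooth $\chi:\mathbb R\to[0,1]$ that is positive exactly on $(0,1)$. Put $\chi_b(t)=\chi(t/\ell-b)$ and $A(v)=\int\chi(t+v)\chi(t)\,dt$. The Fejér weights
$$w_r(x)=\frac1{4K}\sum_{|j|<2K}\Big(1-\frac{|j|}{2K}\Big)e^{\mathrm ij(x-\pi r/(2K))},\qquad 0\le r<4K,$$
are nonnegative and sum to one.

**Algorithm 1** (Private Estimation from Modulated Bin Counts).

1. For each bin $0\le b<J$, the public coins select an independent uniform band $\mathcal K_b=\{k_b,\dots,k_b+K-1\}$.
2. User $a$ computes their total number of events and two copies of
$$V_{a,b,r}=\sum_{t\in x_a}\chi_b(t)\,e^{-\mathrm i\omega_{k_b}t}\,w_r(\pi t/\ell),\qquad 0\le b<J,\ 0\le r<4K.$$
The user adds independent Laplace noise of scale $4/\epsilon$ to every real coordinate, rounds each to an adjacent integer by unbiased random rounding, and posts the results.
3. Sum the posts within each community. Call the summed totals $\mu T\tilde\Lambda\in\mathbb R^d$, and call the summed copies $V^{1}_{b,r},V^{2}_{b,r}\in\mathbb C^d$. For $k=k_b+j\in\mathcal K_b$ and $\tau=1,2$, set
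$$W^\tau_{b,k}=\frac1{\sqrt{\mu\ell}}\Big[\Big(1-\frac j{2K}\Big)^{-1}\sum_re^{-\mathrm i\pi jr/(2K)}V^\tau_{b,r}-\mu\tilde\Lambda\,\hat\chi_b(\omega_k)\Big].$$
4. Set $\tilde\Gamma(u)=\operatorname{Re}\tilde g(u)/A(u/\ell)$ on $[-1,1]$, where
$$\tilde g(u)=\frac1{2\ell}\sum_{k\in\mathcal K}\Big[\frac{2P}J\sum_{b:\,k\in\mathcal K_b}W^1_{b,k}(W^2_{b,k})^*-A(0)\operatorname{diag}\tilde\Lambda\Big]e^{\mathrm i\omega_ku}.$$
5. Output $H^{\rm priv}$ from (4).

Each user posts $O(\epsilon^2n)$ numbers, which keeps the noise in each Fourier coefficient at the size of its natural fluctuation. Summing over batches before adding noise is also used for correlation estimation by Chakraborty et al. (2025).

**Theorem 1 (Privacy Guarantee).** Algorithm 1 is $(\epsilon,0)$-private at the event level.

**Theorem 2 (Utility Guarantee).** Under Assumption 1, for all $d,M,\mu,T\ge1$ and $0<\epsilon\le1$,
$$\mathbb E\|H^{\rm priv}-H\|_2^2\le C\Big(T^{-\frac{2\beta}{2\beta+1}}+\min\big\{1,(\epsilon^2n)^{-\frac\beta{\beta+1}}\big\}\Big).$$

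### 4.3 Optimality among Interactive Protocols

Our main result is that Algorithm 1 cannot be improved.

**Theorem 3 (Lower Bound).** Let $d\ge2$, $0<\epsilon\le1$ and $0\le\delta\le\epsilon^4/(M^4(1+n))$. For every event-level $(\epsilon,\delta)$-private protocol and every estimator $\tilde H$,
$$\sup_{H\in\mathcal H}\mathbb E\|\tilde H-H\|_2^2\ge c\Big(T^{-\frac{2\beta}{2\beta+1}}+\min\big\{\epsilon^2,(\epsilon^2n)^{-\frac\beta{\beta+1}}\big\}\Big).$$
This holds even when $\eta=(1,\dots,1)$ is known.

Theorems 2 and 3 match uniformly in $(T,M,\mu,\epsilon)$ when $\epsilon\ge n^{-\beta/(4\beta+2)}$. For each fixed $\epsilon$, they match for all $(T,M,\mu)$.

The proof perturbs $H$ in $D$ orthogonal directions. It shows that the Fisher information of the transcript has trace $O(\epsilon^2n)$, with no factor of $D$. Passing from such a trace bound to a risk bound is standard in local privacy (Barnes et al., 2020). The new step is the trace bound for dependent streams.

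### 4.4 User-Level Privacy

For $h:[0,1]\to[0,1]$, let $\mathbb P_h$ be the model with $\eta=(1,\dots,1)$, $h_{21}=h$ and all other entries of $H$ equal to zero. Let $\mathbb P_h^\perp$ be the law under which the communities are independent and each has the same marginal law as under $\mathbb P_h$.

**Theorem 4 (Impossibility).** For all $\epsilon>0$, all $M,\mu,T\ge1$ and every user-level $(\epsilon,0)$-private protocol, the laws of the transcript satisfy
$$\mathrm{TV}\big(\mathbb P_h(Z\in\cdot),\,\mathbb P_h^\perp(Z\in\cdot)\big)\le C(e^\epsilon-1)^2\int h .$$
Consequently:

(i) For $d\ge2$, every estimator has worst-case risk at least $c\min\{1,(e^\epsilon-1)^{-4}\}$ over $\mathcal H$.

(ii) For $d\ge3$, a test of whether community 2 is excited through $h$ by community 1 or by community 3 has advantage at most $2C(e^\epsilon-1)^2\int h$.

## 5 Examples

The table gives the minimax risk for fixed $\epsilon$ and $\mu$, with $\delta=0$ and $d\ge2$. The first row follows from the same proofs with the noise removed and $m=\infty$.

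| Setting | Order of the risk |
|---|---|
| No privacy | $T^{-2\beta/(2\beta+1)}$ |
| Event level, one owner per variate | $T^{-\beta/(\beta+1)}$ |
| Event level, $M\asymp T^\gamma$ with $0<\gamma<1$ | $T^{-(1-\gamma)\beta/(\beta+1)}$ |
| Event level, $M\ge T$ | $1$ |
| User level, any $M$ | $1$ |

If $\mu$ may grow, event-level privacy leaves the non-private rate unchanged exactly when each user's event rate $\mu/M$ is at least of order $T^{1/(2\beta+1)}$.

## 6 Conclusion and Discussion

Without a trusted curator, the privacy cost of learning a Hawkes process is set by $\epsilon^2$ times the number of events per user. One round of messages is optimal. If users have few events, or if their whole streams must be protected, then a longer record does not give consistency. Such applications need some additional trust. For example, pooling the events of each community with its own curator replaces $n$ by $Mn$.

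We leave two cases open. Theorem 3 uses excitation between two communities, so it does not cover $d=1$. We also do not determine the dependence on $\epsilon$ below $n^{-\beta/(4\beta+2)}$. In both cases, pairs of events within a single stream may carry a significant part of the information.

## Appendix A. Proof of Theorem 1

An added event changes one total by $1$ and affects at most one bin $b$. Since $0\le\chi\le1$, $w_r\ge0$ and $\sum_rw_r=1$, it changes the real and imaginary parts of $(V_{a,b,r})_r$ by at most $\sqrt2$ in $\ell_1$ norm. The total sensitivity is at most $1+2\sqrt2<4$. The Laplace mechanism therefore gives $(\epsilon,0)$-privacy, and rounding is post-processing. ∎

## Appendix B. Proof of Theorem 2

The class $\mathcal H$ is bounded in $L^2$, so we may assume $m\ge1$ and $T\ge2$. The parameter choices give
$$\ell\ge2,\qquad J\asymp\min\{m,T\},\qquad JK\asymp\min\{m,T\Omega\},\qquad PK\asymp\Omega\ell .$$
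They also ensure that $K=1$ or $\ell\le4$.

**Step 1: Stability of (4).** Let $\mathcal WU=U\operatorname{diag}\Lambda+U*\Gamma$ on $[0,1]$. By (3), $\operatorname{diag}\Lambda+\hat\Gamma(\omega)\succeq cI$ for all $\omega$. Parseval's identity then gives $\langle U,\mathcal WU\rangle\ge c\|U\|_2^2$ for all $U$ supported in $[0,1]$.

By Young's inequality, uniformly over $U\in\mathcal H$, the objective in (4) differs from $\|\mathcal WU-\Gamma\|_{L^2[0,1]}$ by at most
$$\mathcal E=C\big(|\tilde\Lambda-\Lambda|+\|\tilde\Gamma-\Gamma\|_{L^2[-1,1]}\big).$$
Since $\mathcal WH=\Gamma$, we obtain $c\|H^{\rm priv}-H\|_2\le2\mathcal E$.

Put $g(u)=A(u/\ell)\Gamma(u)$. As $A\ge c$ on $[-1/2,1/2]$, it suffices to bound $\tilde\Lambda-\Lambda$ and $\|\tilde g-g\|_{L^2[-1,1]}$.

**Step 2: Moments.** Let $\mathcal C_i$ be the cluster of a type-$i$ immigrant at time $0$. For functions $f_l$ of time and type, the cumulants of a Poisson cluster process are
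$$\operatorname{cum}\big(N(f_1),\dots,N(f_p)\big)=\mu\sum_i\eta_i\int\mathbb E\prod_{l\le p}\Big(\sum_{t\in\mathcal C_i}f_l(s+t)\Big)ds. \tag{5}$$
The cluster sizes have uniformly bounded fourth moments, because the offspring are Poisson and $\rho_0<1$. Hence $N[0,T]$ is within $C\sqrt{\mu T}$ of its mean in $L^4$. The noise in the summed totals has $L^4$ norm at most $C\sqrt M/\epsilon\le C\sqrt{\mu T}$. Thus
$$\|\tilde\Lambda-\Lambda\|_4\le C(\mu T)^{-1/2}. \tag{6}$$

Define
$$W_{b,k}=(\mu\ell)^{-1/2}\int\chi_b(t)e^{-\mathrm i\omega_kt}\big(N(dt)-\mu\Lambda\,dt\big).$$
Then $\mathbb EW_{b,k}W_{b,k}^*=A(0)\operatorname{diag}\Lambda+\hat g(\omega_k)$.

Take $2\le p\le4$ coordinates of $W_{b_1,k},\dots,W_{b_p,k}$, possibly conjugated. By (5) and $\sum_b\chi_b\le1$, the absolute values of their joint cumulants, summed over $b_2,\dots,b_p$, total at most $C(\mu\ell)^{1-p/2}\le C$. Expanding fourth moments in cumulants gives
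$$\|W_{b,k}\|_4\le C,\qquad \Big\|\frac1J\sum_bW_{b,k}W_{b,k}^*-A(0)\operatorname{diag}\Lambda-\hat g(\omega_k)\Big\|_2\le\frac C{\sqrt J}. \tag{7}$$
Let $W'_{b,k}$ be $W_{b,k}$ with $\tilde\Lambda$ in place of $\Lambda$. By (6), $\|W'_{b,k}-W_{b,k}\|_4\le C/\sqrt J$. So (7) also holds with $W'$ and $\tilde\Lambda$.

For $0\le j<K$ we have $\sum_re^{-\mathrm i\pi jr/(2K)}w_r(x)=(1-j/(2K))e^{-\mathrm ijx}$. It follows that $W^\tau_{b,k}=W'_{b,k}+\xi^\tau_{b,k}$, where $\xi^\tau_{b,k}$ comes from the noise and the rounding. Given the data, $\tilde\Lambda$ and the bands, these errors are centered and independent across $(b,\tau)$. Their variance is at most
$$CMK/(\epsilon^2\mu\ell)=CJK/m\le C.$$

**Step 3: Bias and variance.** The function $g$ is supported in $[-\ell,\ell]$, where it has the Fourier series $(2\ell)^{-1}\sum_k\hat g(\omega_k)e^{\mathrm i\omega_ku}$. Let $g_{\mathcal K}$ be the partial sum over $\mathcal K$. Let $\bar g$ be the conditional mean of $\tilde g$ given the data and $\tilde\Lambda$.

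By (3), $|\hat\Gamma|\le C|\hat H|$, so $\|\Gamma\|_{(\beta)}\le C$. Also, uniformly in $\ell\ge2$,
$$\frac1{2\ell}\sum_k(1+\omega_k^2)^\beta|\hat g(\omega_k)|^2\le C\|\Gamma\|_{(\beta)}^2 .$$
For integer $\beta$ this follows from Parseval's identity and the Leibniz rule. For other $\beta$ it follows by interpolating the linear map $\Gamma\mapsto g$. Hence $\|g-g_{\mathcal K}\|_{L^2[-1,1]}^2\le C\Omega^{-2\beta}$.

Next, the bracketed coefficient in $\tilde g$ has conditional mean $J^{-1}\sum_bW'_{b,k}(W'_{b,k})^*-A(0)\operatorname{diag}\tilde\Lambda$. By (7) and Parseval's identity,
$$\mathbb E\|\bar g-g_{\mathcal K}\|^2_{L^2[-1,1]}\le\frac{C|\mathcal K|}{\ell J}\le\frac{C\Omega}J .$$

Finally, the bins contribute conditionally independent terms to $\tilde g$. Since $K=1$ or $\ell\le4$, we have $\|\sum_{k\in\mathcal K_b}v_ke^{\mathrm i\omega_ku}\|^2_{L^2[-1,1]}\le C\sum|v_k|^2$ for any coefficients $v_k$. Step 2 shows that $W^1_{b,k}(W^2_{b,k})^*$ has bounded second moment given the bands. Therefore
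$$\mathbb E\|\tilde g-\bar g\|^2_{L^2[-1,1]}\le\frac{CP^2K}{\ell^2J}\le\frac{C\Omega^2}{JK}.$$

The risk is thus at most $C(\Omega^{-2\beta}+\Omega/T+\Omega^2/m)$. Substituting $\Omega$ proves the theorem. ∎

## Appendix C. Proof of Theorem 3

We bound a Bayes risk, so the public coins may be fixed. We use three facts about a Poisson process $\Pi$ with finite intensity measure $\nu$; see Last and Penrose (2017).

- *Mecke's formula:* $\mathbb E\sum_{y\in\Pi}f(y,\Pi-y)=\int\mathbb Ef(y,\Pi)\,\nu(dy)$.
- *Change of intensity:* the Poisson law with intensity $(1+v)\nu$ has density $e^{-\int v\,d\nu}\prod_{y\in\Pi}(1+v(y))$ with respect to the law of $\Pi$.
- *Perturbation:* if $\nu_\theta$ is differentiable in total variation and $\psi$ is bounded, then
$$\nabla_\theta\,\mathbb E\psi(\Pi)=\int\mathbb E[\psi(\Pi+y)-\psi(\Pi)]\,\nabla\nu_\theta(dy). \tag{8}$$
This follows by differentiating the series $e^{-|\nu_\theta|}\sum_k\nu_\theta^{\otimes k}/k!$.

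The first lemma reduces an interactive protocol on many blocks of data to single blocks. It is an $L^2$ counterpart of the tensorization arguments of Liu et al. (2017) and Hadar et al. (2019).

**Lemma 1.** Let $X_1,\dots,X_p,Y_1,\dots,Y_p$ be independent, and suppose that $X=(X_b)$ and $Y=(Y_b)$ are independent given $Z$. Let $S_b=S_b(X_b,Y_b)$ be square-integrable vectors with $\mathbb E[S_b\mid X_b]=\mathbb E[S_b\mid Y_b]=0$. Write $X_{-b}$ for $X$ without $X_b$, and similarly $Y_{-b}$. Then
$$\Big\|\mathbb E\Big[\sum_bS_b\Bigm|Z\Big]\Big\|_2^2\le\sum_b\Big(\|\mathbb E[S_b\mid Z,X_{-b},Y]\|_2^2+\|\mathbb E[S_b\mid Z,X,Y_{-b}]\|_2^2\Big).$$

*Proof.* Reveal $X$ forwards and $Y$ backwards, and define the orthogonal projections
$$\mathsf P_b=\mathbb E[\,\cdot\mid Z,X_{\le b},Y]-\mathbb E[\,\cdot\mid Z,X_{<b},Y],\qquad \mathsf Q_b=\mathbb E[\,\cdot\mid Z,X,Y_{\ge b}]-\mathbb E[\,\cdot\mid Z,X,Y_{>b}].$$
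Given $Z$, they act on different factors of a product measure, so they commute. The projections $\mathsf P_b\mathsf Q_b$ have mutually orthogonal ranges, all orthogonal to the functions of $Z$.

We have $\mathsf P_bS_{b'}=0$ for $b'<b$ and $\mathsf Q_bS_{b'}=0$ for $b'>b$. Hence $S=\sum_bS_b$ satisfies $\mathsf P_b\mathsf Q_bS=\mathsf P_b\mathsf Q_bS_b$. Since $\|S\|_2^2=\sum_b\|S_b\|_2^2$, Bessel's inequality gives
$$\|\mathbb E[S\mid Z]\|_2^2\le\sum_b\big(\|S_b\|_2^2-\|\mathsf P_b\mathsf Q_bS_b\|_2^2\big)\le\sum_b\big(\|(I-\mathsf P_b)S_b\|_2^2+\|(I-\mathsf Q_b)S_b\|_2^2\big).$$
Here $(I-\mathsf P_b)S_b=\mathbb E[S_b\mid Z,X_{<b},Y]$ and $(I-\mathsf Q_b)S_b=\mathbb E[S_b\mid Z,X,Y_{>b}]$. Conditioning on more variables only increases these norms. ∎

The second lemma treats one block. The random ownership of events produces the factor $1/M$.

**Lemma 2.** Consider an event-level $(\epsilon,\delta)$-private protocol with $\epsilon,\delta\le1$, and a set $G$ of at most $M$ users. Fix all data except independent Poisson processes, one for each user in $G$, with a common intensity of mass at most $4/M$. Let $S$ be a centered vector function of the pooled times of these processes. Let $\sigma^2$ be the largest eigenvalue of its covariance. Then
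$$\|\mathbb E[S\mid Z]\|_2^2\le C\sigma^2\epsilon^2/M+C\|S\|_4^2\sqrt\delta .$$

*Proof.* Let $x$ denote the random events with their owners, $y$ their pooled times, and $k$ their number. Then $k$ is Poisson with mean at most $4|G|/M\le4$. Let $P_x$ be the law of $Z$ given $x$, and put $Q=P_\emptyset$. Note that $Q(z)\le e^4\,\mathbb P(Z=z)$.

On the support of $Q$, let $R_x=P_x/Q$, and let $\bar R_x$ be $R_x$ clipped to $[e^{-k\epsilon},e^{k\epsilon}]$. With $\delta_k=ke^k\delta$, group privacy gives
$$\sum_z(P_x-e^{k\epsilon}Q)_+\le\delta_k,\qquad\sum_z(e^{-k\epsilon}Q-P_x)_+\le\delta_k. \tag{9}$$

Let $x,x'$ be two independent uniform assignments of owners to $y$. Suppose first that they share no owner. Then (2) gives $R_xR_{x'}=R_{x+x'}$, so $\mathbb E_QR_xR_{x'}\le1$. By (9), $\mathbb E_Q\bar R_x\bar R_{x'}\le1+2e^k\delta_k$ and $\mathbb E_Q\bar R_x\ge1-\delta_k$. Thus
$$\mathbb E_Q(\bar R_x-1)(\bar R_{x'}-1)\le4e^k\delta_k.$$
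The assignments share an owner with probability at most $k^2/|G|$. In that case we use $|\bar R_x-1|\le\epsilon e^k$. So $v_y=\mathbb E[\bar R_x-1\mid y]$ satisfies
$$\mathbb E_y\mathbb E_Qv_y^2\le\mathbb E\big[k^2e^{2k}\epsilon^2/|G|+4e^k\delta_k\big]\le C(\epsilon^2/M+\delta). \tag{10}$$

Put $f(z)=\mathbb E[S\mid Z=z]$. Then $\|f(Z)\|_2^2=\mathbb E_x\sum_z\langle S,f(z)\rangle P_x(z)$. In this expression, substitute
$$P_x=Q+(\bar R_x-1)Q+(P_x-\bar R_xQ).$$
The first term contributes zero, since $S$ is centered. The second contributes $\mathbb E_Q\langle f,\mathbb E_y[Sv_y]\rangle$. As $|\mathbb E_y[Sv_y]|^2\le\sigma^2\mathbb E_yv_y^2$, this is at most $C\|f(Z)\|_2\,\sigma(\epsilon^2/M+\delta)^{1/2}$ by (10).

For the third term, consider the measure $\mathbb P(dx)\,|P_x-\bar R_xQ|(z)$. It has mass at most $C\delta$ by (9), and it is dominated by $\mathbb P(dx)(P_x+Q)(z)$. Hölder's inequality bounds the contribution by $C\|f(Z)\|_2\|S\|_4\delta^{1/4}$.

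Dividing by $\|f(Z)\|_2$ and using $\sigma\le\|S\|_4$ completes the proof. ∎

We now apply these lemmas to the model $\mathbb P_h$ of Section 4.4. Let $\Phi=(\phi_1,\dots,\phi_D)$ consist of orthonormal functions on $[0,1]$ with $\int\Phi=0$ and $\sup_u|\Phi(u)|\le C\sqrt D$. Let $h=h_\theta=h_0+\langle\theta,\Phi\rangle$ take values in $[0,1]$. Then $\rho=\int h$ does not depend on $\theta$.

**Lemma 3.** For every event-level $(\epsilon,\delta)$-private protocol with $\epsilon,\delta\le1$, the Fisher information of $Z$ satisfies
$$\operatorname{tr}I(\theta)\le Cn\big(\epsilon^2+\|h_\theta\|_\infty^2+M(D+M)\sqrt\delta\big).$$

*Proof.* **Step 1: Reduction to bounded activity on a circle.** In $\mathbb P_h$, the type-1 events, or parents, form a Poisson process of rate $\mu$. The type-2 events are their children together with immigrants of rate $\mu$. This process is a superposition of $\lfloor\mu\rfloor$ independent copies with rate $\mu'=\mu/\lfloor\mu\rfloor\in[1,2)$.

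Run the model with rate $\mu'$ on a circle whose circumference $T'$ is the least even integer at least $\lfloor\mu\rfloor(T+1)+2$. The circle contains $\lfloor\mu\rfloor$ arcs of length $T$ separated by gaps of length at least $1$, and these arcs carry independent copies. Each user can superpose their own arcs and then follow the protocol. This preserves privacy and the law of $Z$.

We therefore work on the circle and write $\mu\in[1,2)$ for $\mu'$. The original $n$ satisfies $T'/M\le6n$.

**Step 2: A representation of the score.** Let $X$ be the parents with no child, $Y$ the type-2 immigrants, and $\mathcal B$ all remaining events. These three are independent. The processes $X$ and $Y$ are Poisson with rates $\mu e^{-\rho}$ and $\mu$, and they are independent across users.

For a set $G$ of type-2 users, let $Y_G$ be their part of $Y$ and put
$$L_{G,s}(Y)=e^{-\rho|G|/M}\prod_{y\in Y_G}\Big(1+\frac{h(y-s)}\mu\Big).$$
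Its gradient in $\theta$ is
$$\nabla L_{G,s}(Y)=\frac1\mu\sum_{y\in Y_G}\Phi(y-s)\,L_{G,s}(Y-y). \tag{11}$$
We have $\mathbb EL_{G,s}=1$ and $\mathbb E\nabla L_{G,s}=0$. We write $L_s$ when $G$ is the whole community. It is the density, with respect to the law of $Y$, of $Y$ together with the children $\mathcal C_s$ of a new parent at $s$.

Let $\psi(N)=\mathbb P(Z=z\mid N)$, where $N$ now includes the owners and every added event receives a uniform owner. Apply (8) to the Poisson process of clusters, then the change of intensity to $Y$, then Mecke's formula to $X$:
$$\nabla\,\mathbb E\psi(N)=\mu\int\nabla_{\theta'}\mathbb E\,\psi(N+s+\mathcal C^{\theta'}_s)\Big|_{\theta'=\theta}ds=\mu\int\mathbb E[\psi(N+s)\nabla L_s]\,ds=\mathbb E[\psi(N)S],$$
where $S=e^\rho\sum_{s\in X}\nabla L_s$. So the score of $Z$ is $\mathbb E[S\mid Z]$, and
$$\operatorname{tr}I(\theta)\le\|\mathbb E[S\mid Z,\mathcal B]\|_2^2.$$
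From now on we fix $\mathcal B$. By (2), the remaining data of different users are independent given $Z$.

**Step 3: A decomposition.** Split the type-2 users recursively into nearly equal halves, $G=G'\cup G''$, down to single users. Splits occur at depths $l$ with $2^l<M$. At depth $l$ at most $2^l$ sets are split, and each has $|G|/M\le2^{1-l}$. At each split,
$$L_{G,s}-1=(L_{G',s}-1)+(L_{G'',s}-1)+(L_{G',s}-1)(L_{G'',s}-1).$$
Summing over the splits and differentiating gives
$$S=\sum_bS_b+\sum_G\sum_bS_{G,b}+\sum_aU_a,$$
where $b=0,\dots,T'-1$ and
$$S_b=\int_b^{b+1}\nabla L_s\,\big(e^\rho X(ds)-\mu\,ds\big),\qquad S_{G,b}=\mu\int_b^{b+1}\nabla\big[(L_{G',s}-1)(L_{G'',s}-1)\big]ds,$$
$$U_a=\mu\int\nabla L_{\{a\},s}\,ds .$$

Fix $b$. Let $k_G$ count the points of $Y_G$ in $[b,b+2)$, and put $\zeta_G=k_G2^{k_G}$. Then $\mathbb E\zeta_G^p\le C|G|/M$ for $1\le p\le4$. For a unit vector $w$, the function $\phi=\langle w,\Phi\rangle$ has unit $L^2$ norm. For $s\in[b,b+1]$, the definition of $L_{G,s}$ and (11) give
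$$|L_{G,s}-1|\le\frac{|G|}M+\zeta_G,\qquad|\langle w,\nabla L_{G,s}\rangle|\le2^{k_G}\sum_{y\in Y_G}|\phi(y-s)|. \tag{12}$$
In particular,
$$\int_b^{b+1}\langle w,\nabla L_{G,s}\rangle^2ds\le\zeta_G^2. \tag{13}$$

**Step 4: The terms $S_b$.** The vector $S_b$ depends on the pooled times of $X$ in $[b,b+1)$ and of $Y$ in $[b,b+2)$. It is centered given either one. Let $k$ and $\zeta$ refer to the whole community.

Given $Y$, the variance of $\langle w,S_b\rangle$ is at most $C\zeta^2$ by (13). Given $k$, the points of $Y$ in the arc are uniform, so (12) gives $\mathbb E\langle w,\nabla L_s\rangle^2\le\mathbb E[k^24^k]\le C$. Hence, given $X$, the variance of $\langle w,S_b\rangle$ is at most $C(1+X[b,b+1))^2$. Both variance bounds are uniform in $w$ and have bounded expectation. Also $\|S_b\|_4\le C\sqrt D$ by (12).

Apply Lemma 1 to even and odd $b$ separately, with all unused data fixed. Then apply Lemma 2 to each resulting term. This gives
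$$\Big\|\mathbb E\Big[\sum_bS_b\Bigm|Z\Big]\Big\|_2^2\le CT'\big(\epsilon^2/M+D\sqrt\delta\big). \tag{14}$$

**Step 5: The terms $S_{G,b}$.** Let $G$ have depth $l$. The bounds (12) and (13) hold for all $w$ at once, so
$$|S_{G,b}|\le C(2^{-l}+\zeta_{G'})\zeta_{G''}+C(2^{-l}+\zeta_{G''})\zeta_{G'}.$$
By independence, $\|S_{G,b}\|_2^2\le C4^{-l}$ and $\|S_{G,b}\|_4\le C$. The vector $S_{G,b}$ is centered given $Y_{G'}$ and given $Y_{G''}$.

Fix $l$ and the parity of $b$. Apply Lemma 1 to the blocks indexed by $(G,b)$, with all the halves $G'$ on one side and all the halves $G''$ on the other. Lemma 2 then bounds the squared norm of the conditional mean of this part by
$$C2^lT'\big(4^{-l}\epsilon^2/M+\sqrt\delta\big).$$
Summing the square roots over $l$ and both parities gives
$$\Big\|\mathbb E\Big[\sum_{G,b}S_{G,b}\Bigm|Z\Big]\Big\|_2^2\le CT'\big(\epsilon^2/M+M\sqrt\delta\big). \tag{15}$$

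**Step 6: The terms $U_a$.** By (11) and $\int\Phi=0$,
$$U_a=\sum_{y\in Y_a}\int_0^1\Phi(u)\big[L_{\{a\},y-u}(Y-y)-e^{-\rho/M}\big]du .$$
Let $U_{a,b}$ be the part of this sum with $y\in[b,b+1)$. It is centered, by Mecke's formula. Let $k$ now count the points of $Y_a$ in $[b-1,b+2)$. The bracket vanishes if $k=1$, and it is at most $2^k\|h\|_\infty$ in absolute value otherwise. Bessel's inequality gives
$$\|U_{a,b}\|_2^2\le\|h\|_\infty^2\,\mathbb E\big[k^24^k\mathbf 1_{k\ge2}\big]\le C\|h\|_\infty^2/M^2 .$$
Terms with different $a$, or with indices $b$ at least $3$ apart on the circle, are independent. Hence
$$\Big\|\sum_aU_a\Big\|_2^2\le CT'\|h\|_\infty^2/M.$$
Combining this with (14), (15) and $T'\le6nM$ proves the lemma. ∎

**Completion of the proof of Theorem 3.** Fix a smooth $\chi^\circ:\mathbb R\to[0,1]$ that is supported in $[0,1]$ and equals $1$ on $[1/4,3/4]$. Fix a smooth $\varphi$ supported in $(0,1)$ with $\int\varphi=0$ and $\|\varphi\|_2=1$. Put
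$$\phi_j(u)=\sqrt{2D}\,\varphi\big(2D(u-\tfrac14)-j+1\big),\qquad h_0=\alpha\chi^\circ,\qquad|\theta_j|\le r=\frac\alpha{\sqrt{2D}\,\|\varphi\|_\infty}.$$
The $\phi_j$ have disjoint supports in $[1/4,3/4]$, so $0\le h_\theta\le2\alpha$. Scaling and interpolation give $\|h_\theta\|_{(\beta)}\le C\alpha D^\beta$. For a small constant $c_0$ and $\alpha\le c_0D^{-\beta}$, the family therefore lies in $\mathcal H$ and meets the conditions of Lemma 3.

We use the van Trees inequality (Gill and Levit, 1995) with the product prior proportional to $\prod_j\cos^2(\pi\theta_j/(2r))$. It states that every estimator of $\theta$ has Bayes risk at least
$$\frac{D^2}{\sup_\theta\operatorname{tr}I(\theta)+\pi^2D/r^2}.$$
It applies because $Z$ is discrete, its probabilities are continuously differentiable in $\theta$, and its score $\mathbb E[S\mid Z]$ is centered. Projecting $\tilde h_{21}-h_0$ on $\Phi$ gives an estimator of $\theta$ with no larger error. So the worst-case risk is at least $c\alpha^2$ whenever $\sup_\theta\operatorname{tr}I(\theta)\le CD^2/\alpha^2$.

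For the first term of the theorem, reveal all events, including the parents $N^{(1)}$ on $[-1,T]$. Given the parents, the type-2 events are Poisson with intensity at least $\mu$. Since $\int\phi_j=0$,
$$I_{jj}(\theta)\le\mu^{-1}\int_0^T\mathbb E(\phi_j*dN^{(1)})(t)^2\,dt=T.$$
Taking $D=\lceil T^{1/(2\beta+1)}\rceil$ and $\alpha=c_0D^{-\beta}$ gives the bound $cT^{-2\beta/(2\beta+1)}$.

For the second term, take $D=\lceil(\epsilon^2n)^{1/(2\beta+2)}\rceil$ and $\alpha=c_0\min\{\epsilon,D^{-\beta}\}$. Since $D\le2\sqrt{1+n}$, the condition on $\delta$ gives $M(D+M)\sqrt\delta\le3\epsilon^2$. Lemma 3 yields $\operatorname{tr}I(\theta)\le C\epsilon^2n\le CD^2/\alpha^2$. The risk is therefore at least $c\min\{\epsilon^2,(\epsilon^2n)^{-\beta/(\beta+1)}\}$.

The larger of the two bounds is at least half their sum. ∎

## Appendix D. Proof of Theorem 4

Put $\kappa=e^\epsilon-1$ and $\rho=\int h\le1$. If $\rho\kappa>1/2$, then $\rho\kappa^2>1/4$ and the claim is trivial. So assume $\rho\kappa\le1/2$. Fix the public coins, and realize the model, with its original $\mu$, on a circle of circumference $T+2$.

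We interpolate between the two laws. For $t\in[0,1]$, keep all children, but give each parent to community 1 only with probability $t$. Also give community 1 an independent Poisson process of rate $(1-t)\mu$. Then $t=1$ gives $\mathbb P_h$ and $t=0$ gives $\mathbb P_h^\perp$. For $\psi(N)=\mathbb P(Z\in E\mid N)$, formula (8) gives
$$\frac d{dt}\mathbb E\psi=\mu\int\mathbb E\big[\psi(N+s+\mathcal C_s)-\psi(N+s)-\psi(N+\mathcal C_s)+\psi(N)\big]ds. \tag{16}$$

Condition on the clusters with at least one child and on the other communities. Each type-1 user $a$ retains a Poisson process $X_a$ of rate $\nu\ge\mu/(eM)$. Each type-2 user $b$ retains a Poisson process $Y_b$ of rate $\mu/M$. These processes are independent. By (2) and user-level privacy, their posterior given $Z$ is a product. The densities $g_a,g_b$ of its factors with respect to the prior lie within $\kappa$ of $1$.

Let $\mathbb E'$ denote integration over a fresh prior sample, with $Z$ fixed. With $L$ as in Appendix C, define
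$$f_a(s)=\mathbb E'g_a(X_a+s)-1,\qquad f_b(s)=\mathbb E'\big[(g_b-1)(L_{\{b\},s}-1)\big].$$
Giving user $a$ an event at $s$ multiplies the probability of the transcript by $1+f_a(s)$. Giving user $b$ their share of $\mathcal C_s$ multiplies it by $1+f_b(s)$. These factors multiply across users, and the probabilities of all transcripts still sum to one. Hence, for each $s$, the variables $f_a(s),f_b(s)$ are centered and pairwise uncorrelated. The right side of (16) equals
$$\mu\,\mathbb E\Big[\mathbf 1_{Z\in E}\int F_1(s)F_2(s)\,ds\Big],\qquad F_1=\frac1M\sum_af_a,\qquad F_2=\prod_b(1+f_b)-1 .$$

For $v\in L^2$, Mecke's formula gives
$$\nu\int vf_a=\mathbb E'\Big[(g_a-1)\int v\,(dX_a-\nu\,ds)\Big]\le\kappa\sqrt\nu\,\|v\|_2.$$
So $\int f_a^2\le\kappa^2/\nu$, and $\mathbb E\int F_1^2\le e\kappa^2/\mu$.

The covariance of $L_{\{b\},s}$ and $L_{\{b\},s'}$ is
$$\exp\Big(\frac1{M\mu}\int h(y-s)h(y-s')\,dy\Big)-1 .$$
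It is nonnegative, and its integral in $s'$ is at most $2\rho^2/(M\mu)$. By Schur's test and the same duality argument, $\int f_b^2\le2\kappa^2\rho^2/(M\mu)$.

User $b$ receives a point of $\mathcal C_s$ with probability at most $\rho/M$, so $|f_b|\le\kappa\rho/M\le1/(2M)$. Taking logarithms in the product gives $F_2^2\le C(\sum_bf_b)^2+C\sum_bf_b^2$. Hence $\mathbb E\int F_2^2\le C\kappa^2\rho^2/\mu$.

By the Cauchy–Schwarz inequality, (16) is at most $C\rho\kappa^2$ in absolute value. Integrating over $t$ proves the total variation bound.

For (i), let $h$ be a fixed smooth bump in $[0,1/2]$ multiplied by $c\min\{1,\kappa^{-2}\}$, and let $h'=h(\cdot-1/2)$. The parents are stationary, so $\mathbb P_h^\perp=\mathbb P_{h'}^\perp$. For small $c$, the two transcript laws are then within $1/2$ in total variation, and Le Cam's two-point bound gives the claim.

For (ii), both hypotheses give the same marginal law to every community. The triangle inequality completes the proof. ∎
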